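# Vertical versus Horizontal Pricing in Federated Learning: A Short Proof of a Corrected Comparison Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Gao, and Huang study a federated learning server that offers contracts and a network operator that sets prices, either sequentially (vertical structure) or simultaneously (horizontal structure). Their main theorem compares the structures through a number $H$: the equilibria coincide if $H\ge0$, and no horizontal equilibrium exists if $H<0$. This theorem cannot be proved at full strength, because a two-user example refutes its second assertion. We give a short proof of a corrected first assertion. Suppose that users are congestion-sensitive, virtual costs are nondecreasing, and the vertical game is feasible. Then $H\ge0$ implies that every vertical equilibrium is a horizontal equilibrium. We prove this for unrestricted pricing with a corrected $H$, and for the original restricted pricing with the original $H$. For congestion-tolerant users, $H\ge0$ gives a common equilibrium without the cost and feasibility assumptions. The proof clips the network loads and never computes the operator's best response.

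## I. Introduction

### A. Background and Motivations

A federated learning server must reward users for training, and the users must pay a network operator to upload their results. Rewards and network prices therefore depend on each other. Ding, Gao, and Huang [1] model this dependence and state three theorems: an optimal contract, an optimal pricing rule, and a comparison of two interaction structures. The first two lead to the third, which we take as the main theorem. It makes two assertions about a number that we write as $\hat H$ and define in Section IV-B.

- **(A)** If $\hat H\ge0$, a horizontal equilibrium exists and coincides with the vertical one.
- **(B)** If $\hat H<0$, there is no horizontal equilibrium.

The route in [1] derives a closed-form demand distribution, solves the operator's problem separately under each structure, and looks for a fixed point of the best responses. This raises two questions.

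**Key Question 1:** *Can the structures be compared without solving the operator's problems?*

**Key Question 2:** *Which parts of the comparison are true?*

### B. Contributions

- *A short comparison proof.* Assume congestion-sensitive users, nondecreasing virtual costs, and a feasible vertical game. For a corrected $H\ge0$, every vertical equilibrium is horizontal (Theorem 3). Under both structures, the operator's alternatives have weakly more users and weakly lower network cost, so one argument excludes them all. It also proves this form of (A) with $\hat H$ itself, when pricing is restricted as in [1] (Proposition 1).
- *Contract and pricing.* With nondecreasing virtual costs and congestion-sensitive users, we recover the contract of [1] and correct its pricing rule (Theorems 1 and 2). The comparison does not use the pricing rule.
- *Congestion-tolerant users.* Here $H\ge0$ alone gives a common equilibrium (Proposition 2).
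- *Why we fall short of the printed statement.* Assertion (B) is false. Assertion (A) is false if it is read as uniqueness, and it can fail without our cost or feasibility assumption (Section VI).

### C. Related Work

The closest work is [1], from which we take the model, the form of the contract, and the water-filling distribution. Its arXiv version prints no proofs, so we can compare simplicity only with the route it describes. We have not seen the full text of the journal version [2], and our corrections refer to the arXiv version only. No result of either paper is assumed below.

Several ingredients are standard. Users' slot choices form a Wardrop equilibrium [3]. The payment bound is Myerson's virtual-cost calculation [4]. The monotonicity argument in Section V is the usual exchange argument of comparative statics. Acemoglu and Ozdaglar [5] study the pricing of parallel congested links, where a monopolist internalizes congestion. Harks, Schröder, and Vermeulen [6] study uniform price caps for competing link owners. Our first two examples resemble the equilibria between sellers of complementary goods studied by Babaioff, Blumrosen, and Nisan [7].

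Section II gives the model. Sections III and IV treat the two structures, Section V treats congestion-tolerant users, and Section VI gives the counterexamples.

## II. System Model

### A. User Types and Strategies

There are $I_j>0$ users of type $j\in\{1,\dots,J\}$, with marginal data costs $0<\theta_1<\dots<\theta_J$. Put $N_y=\sum_{j\le y}I_j$ and $N_0=0$.

The operator sets a price $p_t\in[0,p_0]$ in each of finitely many slots, where $p_0>0$. Slot $t$ has background demand $h_t\ge0$ and attracts $n_t\ge0$ users. Its *load* is $L_t=n_t+h_t$, and it is *used* if $n_t>0$. Its network cost to a user is $p_t+\beta L_t^2$, where $\beta\ge0$.

The server offers a finite menu of items $(d,r)$, with data size $d\in[0,D]$ and reward $r\ge0$. We treat the zero item of [1] as abstention and omit it from the menu.

### B. Payoffs and Profits

Before network costs, type $j$ can obtain $u_j=\max(r-\theta_jd)$, the maximum being over the menu. This is nonincreasing in $j$. Put $u_0=\infty$ and $u_{J+1}=-\infty$. At network cost $c$, exactly types $1,\dots,y$ participate, where the *threshold* $y$ satisfies

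$$u_{y+1}<c\le u_y. \tag{1}$$

A contract consists of the menu and a best item $(d_j,r_j)$ for each participating type. With weights $\xi,\gamma>0$ and total data $B=\sum_{j\le y}I_jd_j$, the server's cost and the operator's profit are

$$B^{-1/2}+\xi\sum_{j\le y}I_jr_j \qquad\text{and}\qquad W=\sum_tp_tn_t-\gamma\sum_tL_t^2.$$

The server's cost is infinite if $B=0$. A contract, and its threshold, are *optimal at $c$* if the contract minimizes this cost for the given $c$.

### C. Game and Interaction Structure

We make explicit three conventions used in the analysis of [1]:

- Demands $n_t$ are real numbers, and used slots have equal cost (its Lemmas 1 and 3).
- Types participate as a whole, according to (1) (its Lemma 4).
- The server treats the network cost as given (its Theorem 1).

**Definition 1.** A *$(y,c)$-state* is a pair $(p,n)$ with $\sum_tn_t=N_y$ and $c=\min_t(p_t+\beta L_t^2)$, such that every used slot attains the minimum. It is *compatible* with a contract if (1) holds. An *outcome* is a $(y,c)$-state together with a compatible contract that is optimal at $c$.

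**Definition 2.** A *vertical equilibrium* is an outcome of maximum profit. A *horizontal equilibrium* is an outcome whose state has maximum profit among the states compatible with its contract.

The vertical game is *feasible* if an outcome exists. Otherwise neither structure has an equilibrium.

## III. Contract and Pricing in the Three-Stage Game (Vertical Structure)

### A. Users' Network Usage in Stage III

Put $v_0=\min_th_t$. For $y\ge1$, define the water level $v_y$ by $\sum_t[v_y-h_t]^+=N_y$. These levels strictly increase with $y$. The *flat state* charges $p_0$ in every slot and has loads $\max\{h_t,v_y\}$. Its network cost and profit are

$$\bar c_y=p_0+\beta v_y^2,\qquad F_y=p_0N_y-\gamma\sum_t\max\{h_t,v_y\}^2.$$

Fix a maximizer $x^*$ of $F_x$ over $1\le x\le J$.

**Lemma 1.** *Let $\beta\ge0$.*

*(a) Every $(y,c)$-state has $c\le\bar c_y$.*

*(b) Its profit satisfies $W\le F_x+(p_0-2\gamma v_x)(N_y-N_x)$ for every $x$. In particular $W\le F_y$, strictly if $y\ge1$ and $c<\bar c_y$.*

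*(c) If $x>x^*$, then $p_0\le2\gamma v_x$.*

*Proof.* (a) Some slot has $L_t\le v_y$, since otherwise the total demand would exceed $N_y$. That slot costs at most $\bar c_y$.

(b) Let $w_t=\max\{h_t,v_x\}$. Then
$$L_t^2-w_t^2\ge2w_t(L_t-w_t)\ge2v_x(L_t-w_t),$$
because $w_t>v_x$ implies $L_t\ge h_t=w_t$. Sum over $t$ and bound the revenue by $p_0N_y$. For $x=y\ge1$, equality requires $L=w$ and price $p_0$ in every used slot, so $c=\bar c_y$.

(c) Apply (b) to the flat state with $y=x^*$, and use $F_{x^*}\ge F_x$. ∎

### B. Server's Optimal Contract in Stage II

Define the virtual costs
$$\psi_1=\theta_1,\qquad \psi_j=\frac{N_j\theta_j-N_{j-1}\theta_{j-1}}{I_j}\quad(j\ge2).$$
Call the types *regular* if $\psi_1\le\dots\le\psi_J$. The simulation in [1] is regular, with $\psi=(2,6,10,14,18)$.

Let $R$ be the continuous function with $R(0)=0$ and slope $\psi_j$ on $[N_{j-1}D,N_jD]$. For regular types, $\Phi(B)=B^{-1/2}+\xi R(B)$ is strictly convex on $(0,N_JD]$. Let its minimizer be $B^\circ\in(N_{m-1}D,N_mD]$, and put $B_x=\min\{N_xD,B^\circ\}$. Define

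$$b_1=\infty,\qquad b_x=\frac{\Phi(B_{x-1})-\Phi(B_x)}{\xi I_x}\quad(2\le x\le m),\qquad b_x=-\infty\quad(x>m).$$

The function $N\mapsto\Phi(\min\{ND,B^\circ\})$ is convex. It is strictly convex and strictly decreasing up to $B^\circ/D$. Hence $b_1>\dots>b_m>0$.

**Theorem 1.** *Let the types be regular and $c>0$. Threshold $x\ge1$ is optimal at $c$ if and only if $b_{x+1}\le c\le b_x$. In that case every optimal contract with threshold $x$ has $u_x=c$. One such contract is*

$$(d_j,r_j)=\begin{cases}\big(D,\ \theta_{x-1}D+(\theta_x-\theta_{x-1})d+c\big),&j<x,\\ \big(d,\ \theta_xd+c\big),&j=x,\end{cases} \tag{2}$$

*where*
$$d=\frac{B_x-N_{x-1}D}{I_x}=\min\Big\{D,\ \frac{(2\xi\psi_x)^{-2/3}-N_{x-1}D}{I_x}\Big\}.$$

*Proof.* Take any contract with threshold $y\ge1$. Type $j<y$ can choose the item of type $j+1$, so $u_j\ge u_{j+1}+(\theta_{j+1}-\theta_j)d_{j+1}$. Since $r_j=u_j+\theta_jd_j$, summation gives

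$$\sum_{j\le y}I_jr_j\ge N_yu_y+\sum_{j\le y}I_j\psi_jd_j. \tag{3}$$

By regularity, the last sum is at least $R(B)$. As $u_y\ge c$ and $B\le N_yD$, the server's cost is at least
$$W_S(y,c)=\Phi(B_y)+\xi cN_y,$$
and equality requires $u_y=c$.

For $x\le m$, we have $0<d\le D$ in (2). The second item is worth $c+(\theta_x-\theta_j)d$ to type $j$. The first, which is absent if $x=1$, is worth $(\theta_{x-1}-\theta_j)(D-d)$ more. So types $j\le x$ accept their items and the others abstain. The total reward is $R(B_x)+cN_x$, so the bound $W_S(x,c)$ is attained.

For $y>m$, the bound exceeds $W_S(m,c)$. For $2\le x\le m$,
$$W_S(x,c)-W_S(x-1,c)=\xi I_x(c-b_x).$$
This identifies the optimal thresholds. The second formula for $d$ follows by minimizing $\Phi$ on its $x$th piece. ∎

Contract (2) is that of [1, Theorem 1]. The threshold is unique except at the breakpoints $b_x$. Our $W_S$ restores a factor $(I_x\psi_x)^{1/3}$ missing from the second term in the middle case of [1, (10)].

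### C. Network Operator's Optimal Pricing in Stage I

The next lemma is the main step. It improves a state by raising low loads to a floor and cutting high loads to a ceiling.

**Lemma 2 (Clipping).** *Let $\beta>0$, and take a $(y,c')$-state with profit $W'$. Suppose that $1\le x\le y$, $c'\le c\le\bar c_x$, and $(x,c)\ne(y,c')$. Then some $(x,c)$-state has profit*
$$W>W'+(2\gamma v_x-p_0)(N_y-N_x).$$

*Proof.* Write $p'_t$ and $L'_t$ for the given prices and loads. Put $a=\sqrt{[c-p_0]^+/\beta}\le v_x$ and
$$L_t=\max\{h_t,\ a,\ \min\{L'_t,A\}\}.$$
The demand $\sum_t(L_t-h_t)$ is at most $N_x$ for $A=v_x$, and at least $N_y$ for large $A$. By continuity, choose $A\ge v_x$ so that it equals $N_x$.

Charge $p_t=c-\beta L_t^2$ in used slots and $p_0$ elsewhere. Since $L_t\ge a$, all prices are at most $p_0$ and unused slots cost at least $c$.

*Revenue.* If $L_t>L'_t$, then $L_t=a>0$ and $p_t=p_0$. Any other used slot was used before and has $p_t\ge p'_t\ge0$. So we have an $(x,c)$-state, and the discount $n_t(p_0-p_t)$ has not increased in any slot. Revenue therefore falls by at most $p_0(N_y-N_x)$.

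*Cost.* A load that rises ends at $a\le v_x$. A load that falls ends at or above $A\ge v_x$. In both cases,
$$(L'_t)^2-L_t^2>2v_x(L'_t-L_t).$$
If some load changes, the operator's cost thus falls by more than $2\gamma v_x(N_y-N_x)$. If none changes, then $x=y$ and $c>c'$, so revenue strictly rises. ∎

Lemma 2 also gives the optimal prices. Define

$$g_t(n)=(\beta n+\gamma)(n+h_t)^2,\qquad \nu_t(\mu)=\frac{\sqrt{(\beta h_t-\gamma)^2+3\beta\mu}-(2\beta h_t+\gamma)}{3\beta}.$$

The function $g_t$ is strictly convex for $n\ge0$, and $\nu_t(\mu)$ is the larger root of $g_t'(n)=\mu$. A $(y,c)$-state has profit $N_yc-\sum_tg_t(n_t)$.

**Theorem 2.** *Let $\beta>0$ and let the types be regular. Put $c_x=\min\{b_x,\bar c_x\}$, and call $x\ge1$ admissible if $c_x\ge\max\{b_{x+1},\beta v_x^2\}$. For admissible $x$, let $n^x_t$ be the point nearest to $\nu_t(\mu)$ in*

$$\Big[\big[\sqrt{[c-p_0]^+/\beta}-h_t\big]^+,\ \big[\sqrt{c/\beta}-h_t\big]^+\Big], \tag{4}$$

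*where $c=c_x$ and $\mu\ge0$ makes $\sum_tn_t^x=N_x$.*

*The vertical game is feasible exactly when some $x$ is admissible. A vertical equilibrium then uses an admissible $x$ maximizing $N_xc_x-\sum_tg_t(n_t^x)$. It charges $c_x-\beta(n_t^x+h_t)^2$ in used slots and $p_0$ elsewhere.*

*Proof.* Demands of total $N_x$ belong to an $(x,c)$-state exactly when $\beta L_t^2\ge c-p_0$ in all slots and $\beta L_t^2\le c$ in used slots. These are the bounds (4). They allow total $N_x$ exactly when $\beta v_x^2\le c\le\bar c_x$.

By Theorem 1, outcomes with threshold $x$ therefore exist exactly for $\max\{b_{x+1},\beta v_x^2\}\le c\le c_x$. Lemma 2 with $y=x$ shows that $c=c_x$ is best.

A suitable $\mu$ exists by continuity, since $\nu_t(0)\le0$ and $\nu_t(\mu)\to\infty$. Each $n_t^x$ minimizes $g_t(n)-\mu n$ on (4). Summing over $t$ proves optimality. ∎

The rule in [1, Theorem 2] uses $[\nu_t(\mu)]^+$ without the clipping (4). Example 3 shows that this can lose profit.

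## IV. Equilibrium in the Two-Stage Game (Horizontal Structure)

### A. Structure Comparison

Define

$$H=\sup\{c: x^*\text{ is optimal at }c\}-\bar c_{x^*}. \tag{5}$$

For regular types, $H=b_{x^*}-\bar c_{x^*}$. As in [1], $H$ compares the largest network cost at which the server accepts the operator's preferred threshold with the largest cost that the operator can impose.

**Theorem 3.** *Let $\beta>0$, let the types be regular, and let the vertical game be feasible.*

*(a) If $H\ge0$, a vertical equilibrium exists. All vertical equilibria have the same threshold and network cost, and each is a horizontal equilibrium.*

*(b) For any $H$, no horizontal equilibrium gives the operator more than a vertical equilibrium.*

*(c) If $H<0$ and $x^*$ is the least maximizer of $F$, every equilibrium of either structure gives the operator less than $F_{x^*}$.*

*Proof.* (a) Let $k\ge1$ be the least index with $b_{k+1}\le\bar c_k$, and put $c=\min\{b_k,\bar c_k\}$. Then

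$$b_{k+1}\le c\le b_k,\qquad c>\bar c_{k-1}. \tag{6}$$

In particular, $k$ is optimal at $c$. Also $k\ge x^*$, because $x<x^*$ implies $b_{x+1}\ge b_{x^*}\ge\bar c_{x^*}>\bar c_x$.

*Claim. Every $(y,c')$-state with $y\ge k$, $c'\le c$, and $(y,c')\ne(k,c)$ earns strictly less than some $(k,c)$-state.*

If $k>x^*$, this follows from Lemma 2 and Lemma 1(c). If $k=x^*$, then $c=\bar c_k$ and $c'<\bar c_y$. By Lemma 1(b), the profit is less than $F_y\le F_k$, and the flat $(k,c)$-state earns $F_k$. This proves the claim.

*Vertical structure.* An outcome with a $(y,c')$-state has $b_{y+1}\le c'\le\min\{b_y,\bar c_y\}$, by Theorem 1 and Lemma 1(a). Hence $y\ge k$. Moreover $c'\le c$: this is immediate for $y=k$, and otherwise $c'\le b_y\le b_{k+1}\le c$.

By feasibility and the claim, the compact set of $(k,c)$-states is nonempty. The vertical equilibria are exactly its most profitable members, paired with compatible optimal contracts.

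*Horizontal structure.* Fix such a contract. It has $u_k=c$ by Theorem 1. A compatible $(y,c')$-state with $y<k$ would have $c'>u_k=c>\bar c_y$ by (1) and (6), contrary to Lemma 1(a). So again $y\ge k$ and $c'\le u_y\le c$. By the claim, the operator has no profitable deviation.

(b) Every horizontal equilibrium is an outcome.

(c) Take an outcome with a $(y,c')$-state. If $y<x^*$, then $W\le F_y<F_{x^*}$. Otherwise $c'\le b_{x^*}<\bar c_{x^*}\le\bar c_y$, so $W<F_y\le F_{x^*}$. ∎

### B. Comparison under the Original Pricing Rule

Under both structures, [1] lets the operator use only the demands $\hat n_t^y=[\nu_t(\mu_y)]^+$, where $\mu_y$ makes their total $N_y$. Call states with these demands *unclipped*, and write $\hat L^y_t$ for their loads. Put

$$G_y=\sum_tg_t(\hat n_t^y),\qquad \underline c_y=\beta\max_{t\text{ used}}(\hat L_t^y)^2,\qquad \hat c_y=p_0+\beta\min_t(\hat L_t^y)^2.$$

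For $y\ge1$, an unclipped $(y,c)$-state exists exactly when $\underline c_y\le c\le\hat c_y$. It earns $N_yc-G_y$. Let $\hat x$ maximize $N_y\hat c_y-G_y$ over the $y\ge1$ for which this interval is nonempty. The number used in [1] is

$$\hat H=\sup\{c:\hat x\text{ is optimal at }c\}-p_0-\beta\max\Big\{\min_{t\text{ unused}}h_t^2,\ \min_{t\text{ used}}(\hat L_t^{\hat x})^2\Big\}.$$

Here "used" refers to $\hat n^{\hat x}$, and we omit the first minimum if all slots are used.

**Proposition 1.** *Let $\beta>0$ and let the types be regular. Allow only unclipped states in Definitions 1 and 2, and suppose that an outcome exists. If $\hat H\ge0$, the conclusions of Theorem 3(a) hold.*

*Proof.* For an unused slot $t$ and a used slot $s$,
$$\beta h_t^2+2\gamma h_t=g_t'(0)\ge\mu_y=g_s'(\hat n_s^y)>\beta(\hat L_s^y)^2+2\gamma\hat L_s^y.$$
So the least load occurs in a used slot. As $\mu_y$ increases with $y$, it follows that $\hat c_y$ is strictly increasing and $\underline c_y$ is nondecreasing. Also, $\hat H\ge0$ implies $b_{\hat x}\ge\hat c_{\hat x}$.

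Repeat the proof of Theorem 3(a) with $\hat x,\hat c$ in place of $x^*,\bar c$. Only the claim needs checking. An unclipped $(k,c)$-state exists because $\underline c_k\le\underline c_y\le c'\le c\le\hat c_k$.

If $k=\hat x$, then $N_yc'-G_y<N_y\hat c_y-G_y\le N_kc-G_k$.

If $k>\hat x$, the choice of $\hat x$ gives $G_k-G_{\hat x}>\hat c_k(N_k-N_{\hat x})$. Now $G_y$ is the minimum of $\sum_tg_t(n_t)$ at total demand $N_y$, and this minimum is convex in the total. Hence $G_y-G_k>c(N_y-N_k)$ for $y>k$, which proves the claim in that case. For $y=k$, it follows from $c'<c$. ∎

## V. Congestion-Tolerant Users

When $\beta=0$, we have $\bar c_y=p_0$ for all $y$. The condition $H\ge0$ of [1] then says that $x^*$ is optimal at some $c\ge p_0$.

**Proposition 2.** *Let $\beta=0$, with types not necessarily regular. If $x^*$ is optimal at some $c\ge p_0$, then some outcome with a flat state is an equilibrium of both structures.*

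*Proof.* First, an optimal contract at $p_0$ exists. Minimize the server's cost over $y$ and items for types $1,\dots,y$, requiring only that these types accept and prefer their own items. A minimizer exists by compactness of the sublevel sets. It has $u_y=p_0$, since otherwise all rewards could be lowered. It has $d_y>0$, since otherwise type $y$ could be dropped. Adding the incentive constraints of types $j<y$ and $y$ gives $d_j\ge d_y$. Thus $u_{y+1}<p_0$, and the remaining types abstain.

Next, let $y'$ be optimal at $c'$, and let $y$ be optimal at $c'+\delta$ with $\delta>0$. Shifting the chosen rewards by $\pm\delta$ transfers each contract to the other network cost. Adding the two optimality inequalities gives $\xi\delta(N_{y'}-N_y)\ge0$, so $y'\ge y$.

If $x^*$ is optimal at $p_0$, put $k=x^*$. Every state with $y\ge1$ then earns at most $F_k$. Otherwise, let $k$ be the least optimal threshold at $p_0$. By the preceding paragraph, $k>x^*$ and every outcome has $y\ge k$. States with $y\ge k$ earn at most $F_k$, by Lemma 1(b) and (c).

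In both cases, the flat $(k,p_0)$-state with a compatible optimal contract is a vertical equilibrium. Every $(y,c')$-state compatible with that contract has $c'\le p_0\le u_k$, hence $y\ge k$. So the outcome is also a horizontal equilibrium. ∎

## VI. Numerical Counterexamples

All examples have $D=1$, $\gamma=1$, and two slots.

### A. Limits of the Comparison

**Example 1 (Assertion (B) is false).** Take
$$I=(1,1),\quad\theta=(1,9),\quad\xi=\tfrac1{100},\quad\beta=1,\quad h=(0,10),\quad p_0=12.$$
The types are regular, with $\psi=(1,17)$. Since $17\xi<2^{-5/2}$, we have $B^\circ=2$ and
$$b_2=100(1-2^{-1/2})-17\approx12.29.$$
Both the flat and the unclipped demands use only slot 1. We get $(\bar c_0,\bar c_1,\bar c_2)=(12,13,16)$ and $(F_1,F_2)=(-89,-80)$. Thus $x^*=\hat x=2$, and
$$H=b_2-16<0,\qquad \hat H=b_2-112<0.$$

Consider the flat $(1,13)$-state with the single item $(1,14)$. This contract is optimal because $13>b_2$, and it has $(u_1,u_2)=(13,5)$. The operator cannot improve:

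- A compatible state with $y=0$ needs $c>13>\bar c_0$, which is impossible.
- With $y=1$, the profit is at most $F_1$.
- With $y=2$, we have $c\le5$, so the profit is at most $10-100<F_1$.

So this is a horizontal equilibrium, with or without the restriction to unclipped states. It involves no fractional users. A server that anticipated the extra congestion would only find the second user more expensive.

**Example 2 (The horizontal equilibrium need not be unique).** Change $\xi$ to $1/1000$ in Example 1. Now $b_2\approx275.9$, so $H,\hat H>0$. The vertical equilibrium has $p_1=12$, and both users take the item $(1,25)$.

The prices $(11,12)$ with the item $(1,24)$ form another outcome, with $c=15$. Excluding a user would require $c>15>\bar c_1$, and keeping both requires $p_1\le11$. So this outcome is also a horizontal equilibrium. The server pays $48$ instead of $50$ for the same data. Thus Theorem 3(b) does not extend to the server.

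### B. The Original Pricing Rule

**Example 3 (Unclipped pricing is not optimal).** Take one type with five users, $\beta=1$, $h=(2,7)$, and $p_0=30$. The unclipped demands are $(4,1)$, with $\mu=96$. The rule of [1] sets prices $(30,2)$ and earns $122-100=22$. The flat state has demands $(5,0)$ and earns $150-98=52$. This is why (5) is defined through flat states.

### C. The Added Assumptions

**Example 4 (Regularity cannot be dropped).** Take $I=(4,1,4)$, $\theta=(1,10,11)$, and $\xi=1/600$, so that $\psi=(1,46,49/4)$. Multiply the server's cost by $600$.

Inequality (3) does not use regularity. For $y\le2$, it bounds the cost below by $304+N_yc$, with the minimum at $B=4$. This bound is attained for $y=1$. For $y=3$, it gives the lower bound
$$600B^{-1/2}+19B-72d_1+27(d_2-d_3)+9c.$$
Incentive compatibility forces $d_2\ge d_3$. The minimum is therefore $M+9c$, where
$$M=3(19\cdot300^2)^{1/3}-72\approx286.75.$$
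It requires $d_1=1$ and $d_2=d_3=d\approx0.459$. The items $(1,1+10d+c)$ and $(d,11d+c)$ attain it.

Put $b=(304-M)/5\approx3.45$. For $c>0$, threshold 3 is optimal exactly when $c\le b$, threshold 1 exactly when $c\ge b$, and threshold 2 never. For $0<c<b$, no optimal contract has the form stated in [1, Theorem 1].

Now take $\beta=1/25$, $h=(0,100)$, and $p_0=2.7$. Flat and unclipped demands use only slot 1, and $x^*=\hat x=1$. Hence $H=\hat H=\infty$. Since $\bar c_1=3.34<b$, the outcomes are those with threshold 3 and $3.24\le c\le b$.

Their contracts have $u_3=c<3.6<c+d=u_2$. The operator can therefore deviate to the $(2,3.6)$-state with $p_1=2.6$. It earns $-12-10^4$, which exceeds $F_3=-56.7-10^4$. So a vertical equilibrium exists, but no horizontal equilibrium does.

**Example 5 (Feasibility cannot be dropped).** In Example 1, take $\beta=4$ and $p_0=1$. Then $x^*=\hat x=1$ and $H=\hat H=\infty$. However, $\bar c_1=5<b_2<16=\beta v_2^2$, so no outcome exists by Theorem 2.

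## VII. Conclusion

For regular types, congestion-sensitive users, and a feasible vertical game, $H\ge0$ makes every vertical equilibrium horizontal. The proof needs only the server's breakpoints, a water-filling bound, and one clipping step. The nonexistence assertion of [1] is false, and the horizontal structure can have further equilibria that the server prefers. We have not characterized when a horizontal equilibrium exists for $H<0$.
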